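# A Short Proof of the Identifiability of Finite Linear Regression Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hennig (1996) showed that a finite mixture of linear regressions with Normal errors is identifiable, including its carrier distributions, if these give no mass to hyperplanes. We prove this theorem by integrating a cosine against the joint distribution and averaging over its frequency. The proof needs no densities and no conditional distributions. It does not assume the identifiability of Normal mixtures, which comes out as a special case.

Hennig's results on partial identifiability and on fixed carriers then take a few lines each. For mixtures with fixed carriers, only one of the two competing models has to satisfy the bound on the number of components.

*Keywords and phrases:* Identifiability, Regression Mixture, Characteristic Function, Hyperplane Covering

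## 1 Introduction

The question is whether a distribution determines its parameter, or at least a specified part of it.

**Definition 1.1 (Identifiability)** *A family of distributions $(F_\omega)_{\omega\in\Omega}$ is identifiable if $F_\omega=F_{\hat\omega}$ implies $\omega=\hat\omega$. It is partially identifiable with respect to an equivalence relation "$\sim$" if $F_\omega=F_{\hat\omega}$ implies $\omega\sim\hat\omega$.*

Finite Normal mixtures are identifiable by Teicher (1963) and, in several dimensions, by Yakowitz and Spragins (1968). Hennig (1996) treated mixtures of linear regressions; see also Hennig (2000). The main theorem for our purposes is Theorem 4.2 of the 1996 paper. There each component has its own unknown distribution of the independent variables ("carriers"), subject only to the condition that hyperplanes are null sets.

Hennig's proof introduces densities with respect to a dominating measure and uses the almost sure uniqueness of conditional distributions. It applies Teicher's theorem at almost every carrier, matches the components, and then recovers the proportions and the carrier distributions in turn. Later work on cluster-weighted models builds on his results (Punzo and McNicholas (2014)) or again starts from the identifiability of the conditional mixture (Dang et al. (2014)).

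Here all these steps, including the proof of Teicher's theorem, are replaced by one computation with the joint distribution (Lemma 4.1). Its only tools are the Normal characteristic function, Fubini's theorem and bounded convergence.

The ingredients have predecessors.

- Eliminating components in an order dictated by their transforms is Teicher's method. Removing the smallest variance is a device used, for example, by Kalai, Moitra and Valiant (2010).
- Averaging a characteristic function to extract an atom is classical; see Chung (2001), section 6.2.
- The closest argument we know is that of Chakraborty and Nguyen (2026). They identify mixtures of noisy measures on low-dimensional affine spaces, using quotients of characteristic functions and the uniqueness of the Lebesgue decomposition. Nguyen and Nguyen (2026) separate the variance levels of infinite Normal mixtures by Hardy's uncertainty principle. Neither theorem is needed below.
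- Discarding the hyperplanes on which two regression functions agree is Hennig's idea, as is the choice of a separating carrier in the fixed designs.
- The use of positivity in Theorem 4.4 is the argument behind the theorem of Rényi (1952) and Heppes (1956) on projections of finitely supported measures. Fraiman, Moreno and Ransford (2024) also combine a separating projection with the linear independence of Normal distributions.

Section 2 states the models. Section 3 illustrates the hypotheses and is not used in the proofs, which are all in section 4. Statements 4.2 to 4.7 carry the same numbers as their counterparts in Hennig (1996). His Theorem 4.1 appears as Corollary 4.8.

**Notation:** Carriers are points of $\mathbb R^p$, $p\ge1$. A vector $\beta\in\mathbb R^{p+1}$ is identified with the affine function $\beta(x)=(x',1)\beta$. Hyperplanes are affine and of dimension $p-1$. For $\beta\ne b$, the set
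$$H(\beta,b):=\{x\in\mathbb R^p:\ \beta(x)=b(x)\}$$
is a hyperplane or empty. For $X\subseteq\mathbb R^p$, let $h(X)$ be the least number of hyperplanes that cover $X$, with $h(X)=\infty$ if there is no finite cover.

$\mathcal N_{a,v}$ is the Normal distribution with mean $a$ and variance $v\ge0$, where $\mathcal N_{a,0}$ is the Dirac measure $\delta_a$. Its characteristic function gives
$$\int\cos\big(t(y-c)\big)\,d\mathcal N_{a,v}(y)=e^{-vt^2/2}\cos\big(t(a-c)\big),\qquad t,c\in\mathbb R. \tag{1}$$
$\mathcal J(A)$ is the set of finitely supported probability measures on $A$, and $S(J)$ is the support of $J$.

## 2 Models for Regression Mixtures

A regression component has a parameter $\theta=(\beta,v)\in\Theta:=\mathbb R^{p+1}\times[0,\infty)$. For a finite Borel measure $\mu$ on $\mathbb R^p$, define a measure on $\mathbb R^p\times\mathbb R$ by
$$(\mu\otimes\mathcal N_\theta)(dx,dy):=\mu(dx)\,\mathcal N_{\beta(x),v}(dy).$$
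If $\mu$ is a probability measure, this is the distribution of $(x,\beta(x)+u)$ for independent $x\sim\mu$ and $u\sim\mathcal N_{0,v}$.

**Model 2.1 (Random carriers)** *Let $\mathcal G$ be a set of distributions on $\mathbb R^p$. For $J\in\Omega:=\mathcal J(\Theta\times\mathcal G)$, the pair $(x,y)$ has the distribution*
$$F_J:=\sum_{(\theta,G)\in S(J)}J\{(\theta,G)\}\;G\otimes\mathcal N_\theta .$$

Collecting the terms with the same $\theta$ gives
$$F_J=\sum_\theta\mu_\theta\otimes\mathcal N_\theta,\qquad \mu_\theta:=\sum_G J\{(\theta,G)\}\,G. \tag{2}$$
The regression parameters occurring in $J$ form the finite set $R(J):=\{\theta:\mu_\theta\neq0\}$. The measures belonging to a second parameter $\hat J$ are written $\hat\mu_\theta$.

**Definition 2.2 (Parameters of interest in model 2.1)** *Let $\Omega^*$ consist of those $J\in\Omega$ whose support points have pairwise distinct $\theta$. For $J,\hat J\in\Omega$, write $J\sim_1\hat J$ if $R(J)=R(\hat J)$.*

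In the other two models, carriers $(x_i)_{i\in I}$ are given, with $I=\{1,\dots,n\}$ or $I=\mathbb N$, and the responses $y_i$ are independent.

**Model 2.3 (Fixed carriers, mixture)** *The parameter is $J\in\mathcal J(\Theta)$, and*
$$y_i\sim\sum_{(\beta,v)\in S(J)}J\{(\beta,v)\}\,\mathcal N_{\beta(x_i),v}.$$

**Model 2.4 (Fixed carriers, fixed partition)** *The parameter is a map $\gamma:I\to\Theta$ with finite image, and $y_i\sim\mathcal N_{\beta(x_i),v}$ if $\gamma(i)=(\beta,v)$. Write $\gamma\sim_1\hat\gamma$ if $\gamma(I)=\hat\gamma(I)$.*

## 3 Examples of Non-identifiability

In this section $p=1$. Let $\theta$ and $\eta$ be the components with error variance 1 and regression functions $0$ and $x$. The two lines meet at the origin, so
$$\delta_0\otimes\mathcal N_\theta=\delta_0\otimes\mathcal N_\eta. \tag{3}$$

**Example 3.1 (Mass on a hyperplane)** This is a case of Hennig's Example 3.2. Put $G=\mathcal N_{0,1}$ and $G'=\frac12(G+\delta_0)$. By (3), the parameters
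$$\tfrac23\delta_{(\theta,G')}+\tfrac13\delta_{(\eta,G)}\qquad\text{and}\qquad\tfrac13\delta_{(\theta,G)}+\tfrac23\delta_{(\eta,G')}$$
give the same distribution in model 2.1. Their regression parameters agree, but their proportions do not.

**Example 3.2 (Singular Normal carriers)** Since $\delta_0$ is a degenerate Normal distribution, (3) shows that Hennig's Theorem 4.1 on Normal carriers must be read with nonsingular covariance matrices.

**Example 3.3 (As many components as hyperplanes)** This example is well known. In model 2.3 take the carriers $0$ and $1$, so that $h(\{0,1\})=2$, and error variances 1. Mix the lines $0$ and $1$ with equal weights, or mix the lines $x$ and $1-x$ with equal weights. Either way, both responses have the distribution $\frac12(\mathcal N_{0,1}+\mathcal N_{1,1})$.

## 4 Identifiability results

The following lemma contains all the analysis. It says that the joint distribution determines the carrier measure of each component wherever the components do not collide.

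**Lemma 4.1 (Separation of components)** *Let $\theta_j=(\beta_j,v_j)\in\Theta$, $j=1,\dots,m$. Let $M\subseteq\mathbb R^p$ be a Borel set such that, for each $x\in M$, the $m$ pairs $(\beta_j(x),v_j)$ are distinct. If finite measures $\mu_j,\hat\mu_j$, possibly zero, satisfy*
$$\sum_{j=1}^m\mu_j\otimes\mathcal N_{\theta_j}=\sum_{j=1}^m\hat\mu_j\otimes\mathcal N_{\theta_j}, \tag{4}$$
*then $\mu_j(B)=\hat\mu_j(B)$ for all $j$ and all Borel sets $B\subseteq M$.*

**Proof:** Put $\nu_j=\mu_j-\hat\mu_j$ and number the components so that $v_1\le\dots\le v_m$. We prove the claim for $j=k$, assuming it for all $j<k$. For fixed $t$, integrate the bounded function
$$1_B(x)\,e^{v_kt^2/2}\cos\big(t(y-\beta_k(x))\big)$$
against both sides of (4) and subtract. The terms with $j<k$ vanish by the induction hypothesis, so (1) gives
$$0=\nu_k(B)+\sum_{j>k}\int_B e^{-(v_j-v_k)t^2/2}\cos\big(t(\beta_j(x)-\beta_k(x))\big)\,d\nu_j(x). \tag{5}$$
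Each integrand is at most 1 in absolute value. For each $x\in B$, its average over $t\in[0,T]$ tends to 0 as $T\to\infty$: if $v_j>v_k$, the integrand tends to 0, and if $v_j=v_k$, it is a cosine of nonzero frequency. Now average (5) over $[0,T]$ and let $T\to\infty$. Fubini's theorem and bounded convergence leave $\nu_k(B)=0$. ∎

We begin with random carriers.

**Theorem 4.2 (No mass on hyperplanes)** *In model 2.1, suppose that $G(H)=0$ for every $G\in\mathcal G$ and every hyperplane $H$. Then for $J,\hat J\in\Omega$, the equality $F_J=F_{\hat J}$ implies $\mu_\theta=\hat\mu_\theta$ for all $\theta$. In particular, $(F_J)_{J\in\Omega^*}$ is identifiable.*

**Proof:** List $R(J)\cup R(\hat J)$ without repetition as $\theta_1,\dots,\theta_m$, and put
$$M:=\mathbb R^p\setminus\bigcup_{\beta_j\ne\beta_k}H(\beta_j,\beta_k).$$
For $x\in M$ the pairs $(\beta_j(x),v_j)$ are distinct. By (2) and Lemma 4.1,
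$$\mu_\theta(B)=\hat\mu_\theta(B)\qquad\text{for all }\theta\text{ and all Borel sets }B\subseteq M. \tag{6}$$
The complement of $M$ is a null set for every $G\in\mathcal G$, so $\mu_\theta=\hat\mu_\theta$.

For $J\in\Omega^*$, each nonzero $\mu_\theta$ is a single term $J\{(\theta,G)\}\,G$. Its total mass is the proportion and its normalization is $G$. Hence the $\mu_\theta$ determine $J$. ∎

This completes the proof of the main theorem. The same identity (6) gives partial identifiability.

**Theorem 4.3 (Random carriers, regression parameters)** *In model 2.1, suppose that $G(A)<1$ for every $G\in\mathcal G$ and every finite union $A$ of hyperplanes. Then $(F_J)_{J\in\Omega}$ is partially identifiable with respect to "$\sim_1$".*

**Proof:** Let $F_J=F_{\hat J}$. Equation (6) was derived without any assumption on $\mathcal G$. Now $G(M)>0$ for all $G\in\mathcal G$, so
$$R(J)=\{\theta:\mu_\theta(M)>0\}=\{\theta:\hat\mu_\theta(M)>0\}=R(\hat J).\qquad∎$$

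For fixed carriers we use a special case of Lemma 4.1. Take constant functions $\beta_j\equiv a_j$, the set $M=\mathbb R^p$, and $\mu_j=c_j\delta_0$, $\hat\mu_j=\hat c_j\delta_0$. For distinct pairs $(a_j,v_j)$ and weights $c_j,\hat c_j\ge0$, the lemma becomes Teicher's theorem:
$$\sum_j c_j\,\mathcal N_{a_j,v_j}=\sum_j\hat c_j\,\mathcal N_{a_j,v_j}\quad\Longrightarrow\quad c_j=\hat c_j\ \text{ for all }j. \tag{7}$$

**Theorem 4.4 (Model 2.3)** *Let $h:=h(\{x_i:i\in I\})$. If $J,\hat J\in\mathcal J(\Theta)$ give the same distribution in model 2.3 and $|S(\hat J)|<h$, then $J=\hat J$. In particular, the mixtures with fewer than $h$ components are identifiable.*

**Proof:** Fix $\theta=(\beta,v)\in\Theta$. There are fewer than $h$ sets $H(\beta,b)$ with $(b,w)\in S(\hat J)$ and $b\neq\beta$, so some carrier $x_i$ avoids them all. Then
$$A:=\{(b,w)\in\Theta:\ b(x_i)=\beta(x_i),\ w=v\}$$
contains $\theta$, and $A\setminus\{\theta\}$ does not meet $S(\hat J)$. The numbers $J(A)$ and $\hat J(A)$ are the total weights of $\mathcal N_{\beta(x_i),v}$ in the two representations of the distribution of $y_i$. By (7),
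$$J\{\theta\}\le J(A)=\hat J(A)=\hat J\{\theta\}.$$
This holds for every $\theta$, and both measures have total mass 1. Hence $J=\hat J$. ∎

**Corollary 4.5 (Model 2.3, any number of components)** *If no finite union of hyperplanes contains all the carriers, then model 2.3 is identifiable.*

**Proof:** Apply Theorem 4.4 with $h=\infty$. ∎

The fixed partition model needs only the choice of a separating carrier. The proof below is Hennig's covering argument in direct form.

**Theorem 4.6 (Model 2.4)** *Restrict model 2.4 to the maps $\gamma$ with*
$$|\gamma(I)|<h(\{x_i:\gamma(i)=\theta\})\qquad\text{for all }\theta\in\gamma(I). \tag{8}$$
*Then it is partially identifiable with respect to "$\sim_1$".*

**Proof:** Let $\gamma$ and $\hat\gamma$ give the same distribution. By symmetry assume $|\hat\gamma(I)|\le|\gamma(I)|$. Fix $\theta=(\beta,v)\in\gamma(I)$. By (8), some $x_i$ with $\gamma(i)=\theta$ avoids all $H(\beta,b)$ with $(b,w)\in\hat\gamma(I)$ and $b\ne\beta$. Write $\hat\gamma(i)=(b,w)$. The mean and variance of $y_i$ give $b(x_i)=\beta(x_i)$ and $w=v$, so $\hat\gamma(i)=\theta$ by the choice of $x_i$. Thus $\gamma(I)\subseteq\hat\gamma(I)$, and the cardinalities force equality. ∎

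**Corollary 4.7 (Model 2.4, any number of components)** *Restrict model 2.4 to the maps $\gamma$ for which none of the sets $\{x_i:\gamma(i)=\theta\}$, $\theta\in\gamma(I)$, lies in a finite union of hyperplanes. Then it is partially identifiable with respect to "$\sim_1$".*

**Proof:** The right-hand side of (8) is infinite. ∎

With Normal carriers, even components that share their regression parameter can be told apart.

**Corollary 4.8 (Normal carriers)** *In model 2.1, let $\mathcal G$ consist of the Normal distributions on $\mathbb R^p$ with nonsingular covariance matrix. Then $(F_J)_{J\in\Omega}$ is identifiable.*

**Proof:** Let $F_J=F_{\hat J}$ and fix $\theta$. Theorem 4.2 gives
$$\sum_kJ\{(\theta,G_k)\}\,G_k=\sum_k\hat J\{(\theta,G_k)\}\,G_k,$$
where the $G_k$ are the distinct carrier distributions occurring in $J$ or $\hat J$. Let $G_k$ have mean $a_k$ and covariance matrix $\Sigma_k$. As in Yakowitz and Spragins (1968), choose $z\in\mathbb R^p$ for which the pairs $(z'a_k,z'\Sigma_kz)$ are distinct. This only requires avoiding the zeros of finitely many nonzero polynomials. Take images under $x\mapsto z'x$ and apply (7). Then $J\{(\theta,G_k)\}=\hat J\{(\theta,G_k)\}$ for all $k$. ∎

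**Remark 4.9** The proofs allow unknown numbers of components, unequal or vanishing error variances, and carrier distributions without densities or moments. Hennig also remarks, outside his theorems, that other identifiable error families could replace the Normal one in most results. Lemma 4.1 rests on (1) and makes no claim about those families.
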